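# How Many Coordinates Must Mix? Gaussian Approximation and Two-Sample Testing under Subvector Mixing

Claude

*Autonomous unpublished manuscript*

**Abstract:** Mixing-based theory for high-dimensional max-tests assumes that the whole $p$-dimensional series is mixing. We ask what remains true when only the subseries formed by at most $k$ coordinates are α-mixing. Suppose that the data are sub-Gaussian, the long-run variances are bounded below, the mixing rate is exponential and $\log(pn)=o(n^{1/60})$. We prove that the Gaussian approximation over hyper-rectangles holds once $k\gg\log^3(pn)$, and that the blockwise bootstrap two-sample test with a suitable block size is then asymptotically exact. If the smallest eigenvalue of the long-run covariance is also bounded below, a polylogarithmic $k$ already gives the rate $n^{-1/6}$ up to logarithms. A power of $\log p$ is unavoidable: we construct a weakly stationary series in which any $c(\log p/\log\log p)^{1/3}$ coordinates form an i.i.d. Gaussian sequence, yet the test rejects a true null hypothesis with probability tending to one. Under polynomial mixing, with $p$ a power of $n$, no order $k=p^{1-\varepsilon}$ suffices. The exact power of $\log p$ in the exponential case, between $1/3$ and $3$, is left open.

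**Keywords:** two-sample testing; high-dimensional time series; subvector mixing; Gaussian approximation; inclusion–exclusion

## 1. Introduction

Let $\{\mathbf X_t\}_{t=1}^{n_1}$ and $\{\mathbf Y_t\}_{t=1}^{n_2}$ be $p$-dimensional time series, possibly dependent on each other, with means $\boldsymbol\mu_X$ and $\boldsymbol\mu_Y$. We wish to test
$$H_0:\boldsymbol\mu_X=\boldsymbol\mu_Y\quad\text{versus}\quad H_1:\boldsymbol\mu_X\ne\boldsymbol\mu_Y .$$
Against sparse alternatives one uses the largest coordinate of the difference of the sample means [1,2]. Its calibration rests on a high-dimensional central limit theorem (HCLT). For centered vectors $\boldsymbol\xi_t$, put $\mathbf S_n=n^{-1/2}\sum_{t=1}^n\boldsymbol\xi_t$, $\boldsymbol\Sigma_n=\mathrm{var}(\mathbf S_n)$ and $\mathbf G\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma_n)$. An HCLT bounds
$$\rho_n=\sup_{R}|\mathbb P(\mathbf S_n\in R)-\mathbb P(\mathbf G\in R)|,$$
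where $R$ ranges over hyper-rectangles.

Such bounds are known for independent data [3–5], under β-mixing [6] and under physical dependence [7,8]. Under exponential α-mixing, Chang, Chen and Wu [9] obtained the rate $n^{-1/9}$ up to logarithms. Yang [1] stated the rate $n^{-1/6}$, together with a bound for polynomial mixing. All of these mixing results constrain the σ-fields generated by the entire vector. This is a demanding assumption when $p$ is large, and it does not follow from the behavior of low-dimensional subseries.

The argument in [1] suggests that much less might do. It couples the block sums to independent variables one coordinate at a time, using the scalar theorem of [10], and it invokes mixing for at most two coordinates at once. The coupled blocks are then treated as independent *vectors*. That step is not justified: scalar couplings need not fit together, and α-mixing admits no dimension-free coupling theorem [11]. It does, however, raise a basic question. **How many coordinates must mix jointly for the HCLT and the bootstrap test to be valid?**

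We show that the answer is a power of $\log p$ under exponential mixing, and that it cannot be smaller than $p^{1-o(1)}$ under polynomial mixing.

- If every $k$ coordinates of a sequence of small blocks are nearly independent across blocks, then the sum of the blocks has nearly the rectangle probabilities of a sum of independent blocks (Theorem 1). For a well-conditioned covariance, the error decays exponentially in $\sqrt k$.
- Under the tail, variance and dimension conditions in the abstract, exponential mixing of order $k\gg\log^3(pn)$ therefore suffices (Theorems 2 and 4).
- Exact independence of order $c(\log p/\log\log p)^{1/3}$ does not suffice. Neither does polynomial mixing of order $p^{1-\varepsilon}$ when $p$ is at least a power of $n$ (Theorem 3).

For $p$ arbitrary events, intersections of order about $\sqrt p$ are needed to approximate the probability of the union [12], so the structure of a sum is essential. Our positive result adapts the device of Bazzi [13] and Razborov [14] for Boolean formulas. We combine it with low-degree approximation through a noise operator, as in [15], and with a localized Bonferroni inequality. Bounded independence of the *inputs* of several half-spaces is studied in [16]. Our main counterexample perturbs Derrida's generalized random energy model [17], and its exponent $1/3$ recalls the correction term in [18]. For limited independence in time, rather than across coordinates, see [19].

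Section 2 describes the test and the mixing coefficients. Section 3 states the results, and Section 4 discusses their limits. All proofs are in Appendices A–D.

*Notation:* We take $p\ge2$ and write $[p]=\{1,\dots,p\}$ and $\ell=\log(pn)$. The subvector of $\mathbf x$ indexed by $J$ is $\mathbf x_J$. The largest absolute entry of a vector or matrix is $|\cdot|_\infty$, the $L^m$ norm is $\|\cdot\|_m$, and total variation distance is $d_{\rm TV}$. A rectangle is a set $R=\prod_j[a_j,b_j]$, and $R^\delta=\prod_j[a_j-\delta,b_j+\delta]$. The constants $c,C>0$ may change between occurrences and never depend on $(n,p,k)$.

## 2. Methodology

### 2.1. Test Statistic and Blockwise Bootstrap

Assume $n_1\asymp n_2$ and put $n=\max(n_1,n_2)$. The statistic of [1] is
$$T_n=\{n_1n_2/(n_1+n_2)\}^{1/2}\,|\bar{\mathbf X}-\bar{\mathbf Y}|_\infty .$$
Define
$$\mathbf Z_t=\Big(\frac{nn_1n_2}{n_1+n_2}\Big)^{1/2}\Big\{\frac{\mathbf X_t-\boldsymbol\mu_X}{n_1}1(t\le n_1)-\frac{\mathbf Y_t-\boldsymbol\mu_Y}{n_2}1(t\le n_2)\Big\},\qquad \boldsymbol\Xi=\mathrm{var}\Big(n^{-1/2}\sum_{t=1}^n\mathbf Z_t\Big).$$
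Under $H_0$ we have $T_n=|n^{-1/2}\sum_t\mathbf Z_t|_\infty$.

Let $\hat{\mathbf Z}_t$ be $\mathbf Z_t$ with each mean replaced by its sample mean. Cut $[n]$ into consecutive blocks $\mathcal I_b$ of size $S$, the last possibly shorter, and set
$$\hat T_n=\Big|n^{-1/2}\sum_b\varrho_b\sum_{t\in\mathcal I_b}\hat{\mathbf Z}_t\Big|_\infty,$$
where the $\varrho_b$ are i.i.d. standard normal and independent of the data. The test rejects when $T_n$ exceeds $\widehat{\rm cv}_\alpha$, the conditional $(1-\alpha)$-quantile of $\hat T_n$. For $n_1=n_2$ this is the test of [1]. Centering the samples separately avoids a further restriction on $|n_1-n_2|$.

### 2.2. Subvector Mixing

For σ-fields $\mathcal F$ and $\mathcal G$, let $\alpha(\mathcal F,\mathcal G)=\sup_{A\in\mathcal F,A'\in\mathcal G}|\mathbb P(A\cap A')-\mathbb P(A)\mathbb P(A')|$; see [20]. The *mixing coefficient of order $k$* at lag $\kappa$ is
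$$\alpha_k(\kappa)=\max_{|J|\le k}\ \sup_r\ \alpha\big\{\sigma(\boldsymbol\xi_{t,J}:t\le r),\ \sigma(\boldsymbol\xi_{t,J}:t\ge r+\kappa)\big\}.$$
Thus $\alpha_1$ measures coordinatewise mixing, and $\alpha_p$ is the usual coefficient.

## 3. Theoretical Results

### 3.1. Comparison with Independent Blocks

Let $\mathbf H_1,\dots,\mathbf H_B$ be centered random vectors in $\mathbb R^p$. Let $\mathbf H_1^*,\dots,\mathbf H_B^*$ be independent, with $\mathbf H_b^*$ distributed as $\mathbf H_b$. Write $\mathbf V=\sum_b\mathbf H_b$ and $\mathbf V^*=\sum_b\mathbf H_b^*$.

**Theorem 1.** *There are absolute constants $B_0,c,C>0$ with the following property. Let $B\ge B_0$, $\max_b|\mathbf H_b|_\infty\le B^{-2/5}$ and $\max_j\mathrm{var}(V_j^*)\le1$. Let*
$$0<\delta\le1,\qquad \log(2pB)\le L\le\delta B^{1/25},\qquad k\ge10^7L^2/\delta^2,$$
*and suppose that*
$$d_{\rm TV}\big\{(\mathbf H_{b,J})_{b\in[B]},(\mathbf H^*_{b,J})_{b\in[B]}\big\}\le(2pB)^{-k}\quad\text{whenever }|J|\le k. \tag{1}$$
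*Then the following hold for every rectangle $R$.*

*(i) $\mathbb P(\mathbf V\in R)\le\mathbb P(\mathbf V^*\in R^\delta)+Ce^{-L}$ and $\mathbb P(\mathbf V^*\in R)\le\mathbb P(\mathbf V\in R^\delta)+Ce^{-L}$.*

*(ii) Suppose also that $|\mathrm{var}(\mathbf V^*)-\boldsymbol\Sigma|_\infty\le B^{-1/5}$ for a covariance matrix $\boldsymbol\Sigma$ with $\lambda_{\min}(\boldsymbol\Sigma)\ge\lambda>0$, and that $\delta\le c\{\lambda/\log(2p)\}^{1/2}$. Then*
$$|\mathbb P(\mathbf V\in R)-\mathbb P(\mathbf V^*\in R)|\le C\exp\{-L/\log(2p)\}.$$

**Remark 1.** Condition (1) provides a separate coupling for each $J$, and no compatibility between these couplings is required. Part (ii) uses the full laws of the subvectors. Matching $k$ moments alone cannot give such accuracy: for $p=1$, Gaussian quadrature gives a law with at most $k$ atoms that shares its first $k$ moments with $\mathcal N(0,1)$, and its Kolmogorov distance from $\mathcal N(0,1)$ is at least $1/(2k)$.

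### 3.2. Gaussian Approximation under Subvector Mixing

**Assumption 1.** The vectors $\boldsymbol\xi_t$ are centered, and there are constants $C_1,\dots,C_4>0$ such that

(i) $\mathbb E\exp(\xi_{t,j}^2/C_1^2)\le2$ for all $t$ and $j$;

(ii) $\alpha_i(\kappa)\le C_2^{\,i}\exp(-C_3\kappa)$ for all $i\le k$ and $\kappa\ge1$;

(iii) $\min_j(\boldsymbol\Sigma_n)_{jj}\ge C_4$.

**Assumption 2.** $\lambda_{\min}(\boldsymbol\Sigma_n)\ge C_5$ for a constant $C_5>0$.

**Theorem 2.** *Let $2\le k\le n^{1/20}$. The constants below depend only on those in the assumptions.*

*(i) Under Assumption 1, $\rho_n\le C(\ell^3/k)^{1/2}$.*

*(ii) Under Assumptions 1 and 2,*
$$\rho_n\le C\exp\{-c(k/\ell^3)^{1/2}\}+Ck^{1/2}\ell^{5/2}n^{-1/6}.$$

**Remark 2.** Stationarity is not required, and the mixing constant may grow exponentially with the size of the subvector. The full vector need not be mixing. If $k=\lceil C\ell^3\log^2n\rceil\le n^{1/20}$ with $C$ large enough, part (ii) gives $\rho_n\le C'\ell^4(\log n)n^{-1/6}$. This is the power of $n$ stated in [1] under joint mixing, obtained here with the additional Assumption 2.

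### 3.3. Lower Bounds on the Order of Mixing

Both series in the next theorem are centered white noise, hence weakly stationary. Their laws depend on $(n,p)$.

**Theorem 3.** *(i) There is an absolute constant $c>0$ such that, for all large $p$ and every $n$, there exists a series $\{\boldsymbol\xi_t\}$ with the following properties. Every subseries of at most*
$$c\,(\log p/\log\log p)^{1/3}$$
*coordinates is i.i.d. Gaussian, all variances are at most one, and $\lambda_{\min}(\boldsymbol\Sigma_n)\ge c$. Nevertheless, for suitable numbers $x_p$,*
$$\mathbb P(|\mathbf S_n|_\infty\ge x_p)\to1\quad\text{and}\quad\mathbb P(|\mathbf G|_\infty\ge x_p)\to0$$
*as $p\to\infty$, uniformly in $n$.*

*(ii) Fix $\tau,\gamma>0$ and $\varepsilon,\alpha\in(0,1)$. There is $\eta>0$ such that, for all large $n$ and all $p\ge n^\gamma$, there exists a series with $\boldsymbol\Sigma_n=\mathbf I_p$ and the following properties. Any four coordinates form an i.i.d. Gaussian sequence, and*
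$$\alpha_k(\kappa)\le\kappa^{-\tau}\quad\text{for all }\kappa\ge1\text{ and }k\le p^{1-\varepsilon}.$$
*Nevertheless, $|\mathbf S_n|_\infty$ exceeds the $(1-\alpha)$-quantile of $|\mathbf G|_\infty$ with probability $\alpha+\eta$.*

**Remark 3.** The series in (i) satisfies Assumptions 1 and 2. If $p\ge n^\gamma$ and $\ell=o(n^{1/60})$, the order needed for an HCLT under these assumptions therefore lies between $(\log p)^{1/3-o(1)}$ and $(\log p)^{3+o(1)}$. The examples do not contradict Theorem 1 of [1], which assumes joint mixing. They show that no argument using the mixing of only boundedly many coordinates can prove it.

### 3.4. Theoretical Properties of the Test

**Assumption 3.** The $2p$-dimensional series $(\mathbf X_t-\boldsymbol\mu_X,\mathbf Y_t-\boldsymbol\mu_Y)$ satisfies Assumption 1(i)–(ii) with order $2k$, and $\min_j\boldsymbol\Xi_{jj}$ is bounded away from zero.

**Theorem 4.** *Fix $\alpha\in(0,1)$, and let $n\to\infty$ with $\ell=o(n^{1/60})$, $\ell^2=o(S)$ and $S\ell^{12}=o(n)$.*

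*(i) Suppose that Assumption 3 holds with $k/\ell^3\to\infty$. Then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)\to\alpha$ under $H_0$. This probability tends to one if $|\boldsymbol\mu_X-\boldsymbol\mu_Y|_\infty\gg(n^{-1}\log p)^{1/2}$.*

*(ii) Let $p\to\infty$, $n_1=n_2=n$ and $\mathbf X_t=-\mathbf Y_t=\boldsymbol\xi_t$, so that $H_0$ is true. Then $\mathbb P(T_n>\widehat{\rm cv}_\alpha)$ tends to $1$ for the series of Theorem 3(i), and to $\alpha+\eta$ for that of Theorem 3(ii).*

## 4. Discussion

Estimating the critical value requires mixing of only a bounded number of coordinates. The validity of that critical value requires more. Under our exponential mixing assumptions a polylogarithmic number of coordinates is necessary and sufficient, whereas polynomial mixing leaves essentially no room below the full vector.

Several questions remain. We have not determined the exact power of $\log p$, and we do not know whether Theorem 2(ii) holds without Assumption 2. The range $\ell=o(n^{1/60})$ has not been optimized and is narrower than the ranges available under joint mixing. Finally, we have established only weak stationarity for our counterexamples.

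## Appendix A. Proof of Theorem 1

Constants in this appendix are absolute, and $B_0$ is taken large. Put
$$D=B^{-2/5},\qquad\beta=30L/\delta,\qquad\theta=\delta^2/(10^4L),\qquad d=\lceil10L/\theta\rceil .$$
The hypotheses imply
$$k\ge40d,\qquad D\delta\le\theta,\qquad4\beta dD\le B^{-1/5},\qquad\beta^3D^3L^{3/2}\le B^{-1}. \tag{A1}$$

Consider functions of a $B\times p$ array with entries in $[-D,D]$. Call such a function *$(i,M)$-local* if it is a sum of functions, each depending on at most $i$ columns, whose supremum norms add up to at most $M$. Write $\mathbb E$ and $\mathbb E^*$ for expectations at the arrays $(\mathbf H_b)$ and $(\mathbf H_b^*)$. By (1),
$$|\mathbb Ef-\mathbb E^*f|\le e^{-L}\quad\text{for every }(33d,(2pB)^{35d})\text{-local }f. \tag{A2}$$

For a rectangle $R$, let $\phi_1,\dots,\phi_{2p}$ be the functions $x_j-b_j$ and $a_j-x_j$, so that $R=\{\max_i\phi_i\le0\}$. Put $w_i=e^{\beta\phi_i}/\sum_{i'}e^{\beta\phi_{i'}}$. Since $|e^u-1|<1/3$ for complex $|u|\le1/4$, the function $w_i(\mathbf x+\mathbf z)$ is holomorphic in $\mathbf z$ and satisfies
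$$|w_i(\mathbf x+\mathbf z)|\le2w_i(\mathbf x)\quad\text{for }\mathbf x\in\mathbb R^p,\ \mathbf z\in\mathbb C^p,\ |\mathbf z|_\infty\le1/(4\beta). \tag{A3}$$

### Appendix A.1. A Local Approximation of a Rectangle

**Lemma A1.** *There is a $(16d,(2pB)^{16d})$-local function $\Psi$ that equals one on every array whose rows sum to a point of $R$. There is also a function $\psi$ with values in $[0,1]$, equal to one on those arrays, such that*
$$\mathbb E^*(\Psi-\psi)^2\le e^{-10L},\qquad\mathbb E^*\{\psi\,1(\mathbf V^*\notin R^\delta)\}\le e^{-10L}.$$

**Proof.** Independently for each $b$, replace $\mathbf H_b^*$ by a fresh copy with probability $\theta$, and call the new sum $\mathbf V'$. Set
$$\bar w_i=\mathbb E\{w_i(\mathbf V')\mid\mathbf H_1^*,\dots,\mathbf H_B^*\},\qquad\psi=1-\sum_i1\{\phi_i(\mathbf V^*)>0\}\,\bar w_i .$$
Then $0\le\psi\le1$, and $\psi=1$ when $\mathbf V^*\in R$.

Each coordinate of $\mathbf V'-\mathbf V^*$ is a sum of independent centered terms bounded by $2D$, with total variance at most $2\theta$. Bernstein's inequality and (A1) give
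$$\mathbb P(|\mathbf V'-\mathbf V^*|_\infty>\delta/4)\le2pe^{-100L}.$$
Suppose that $|\mathbf V'-\mathbf V^*|_\infty\le\delta/4$ and $\mathbf V^*\notin R^\delta$. Then every $i$ with $\phi_i(\mathbf V^*)\le0$ has $w_i(\mathbf V')\le e^{-\beta\delta/2}=e^{-15L}$. Since $2p\le e^L$, the second bound follows.

The Hoeffding decomposition of $\bar w_i$ (see [21], Chapter 8) is
$$\bar w_i=\sum_{T\subset[B]}(1-\theta)^{|T|}\sum_{U\subset T}(-1)^{|T\setminus U|}\,v_{i,U}\Big(\sum_{b\in U}\mathbf H_b^*\Big),\qquad v_{i,U}(\mathbf z)=\mathbb Ew_i\Big(\mathbf z+\sum_{b\notin U}\mathbf H_b^*\Big).$$
By orthogonality, the terms with $|T|>d$ have combined $L^2$ norm at most $(1-\theta)^d\le e^{-10L}$. Discard them. At most $B^{2d}$ pairs $(U,T)$ remain. In each, replace $v_{i,U}$ by its Taylor polynomial of degree $15d$ at the origin, and call the resulting function $h_i$.

By (A1), each remaining argument satisfies $4\beta|\mathbf z|_\infty\le B^{-1/5}$. By (A3) and Cauchy's estimates, the homogeneous part of degree $m$ of $v_{i,U}$ is at most $2B^{-m/5}$ in absolute value, and so is each of its monomials. The total Taylor error is thus at most $4B^{2d}B^{-3d}\le e^{-10L}$. Moreover, $h_i$ is $(15d,\,2B^{2d}(p+1)^{15d})$-local.

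Define $\Psi$ as $\psi$, with $h_i$ in place of $\bar w_i$. It has the stated locality, and $\|\Psi-\psi\|_2\le4pe^{-10L}\le e^{-5L}$ under $\mathbb E^*$. □

### Appendix A.2. Proof of Theorem 1(i)

Let $N_\delta$ count the coordinates of the row sum that lie outside the intervals defining $R^\delta$. On every array,
$$1_R\le\Psi^2,\qquad1_{R^\delta}\ge2\Psi-\Psi^2-e^{-L}-e^LN_\delta\Psi^2,$$
where the indicators are evaluated at the row sum. The second inequality uses $2\Psi-\Psi^2\le1$ when $N_\delta=0$, and $2\Psi\le e^{-L}+e^L\Psi^2$ otherwise. Both right-hand sides are covered by (A2). Lemma A1 gives
$$\mathbb E^*\Psi^2\le\mathbb P(\mathbf V^*\in R^\delta)+4e^{-5L},\qquad\mathbb E^*(2\Psi-\Psi^2)\ge\mathbb P(\mathbf V^*\in R)-3e^{-5L},$$
and $\mathbb E^*(N_\delta\Psi^2)\le4pe^{-10L}$. Both assertions follow. □

### Appendix A.3. Proof of Theorem 1(ii)

Let $\mathbf G\sim\mathcal N(\mathbf 0,\boldsymbol\Sigma)$. We first need a crude relative bound; finer relative approximations for independent data appear in [22].

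**Lemma A2.** *For every rectangle $Q$, $\ \mathbb P(\mathbf V^*\in Q)\le C\,\mathbb P(\mathbf G\in Q^\delta)+Ce^{-15L}$.*

**Proof.** With the functions $\phi_i$ of $Q$, put $f=\{1+\sum_ie^{\beta(\phi_i-\delta/2)}\}^{-1}$. Then $f\ge1/2$ on $Q$ and $f\le e^{-15L}$ outside $Q^\delta$. It suffices to prove $\mathbb Ef(\mathbf V^*)\le C\,\mathbb Ef(\mathbf G)$.

The bound (A3) also holds for $f$, and $f(\mathbf x+\mathbf z)\le e^{\beta|\mathbf z|_\infty}f(\mathbf x)$ for real $\mathbf z$. Hence the remainder in the second-order Taylor expansion of $f(\mathbf x+\mathbf z)$ is at most
$$Cf(\mathbf x)\,\beta^3|\mathbf z|_\infty^3\,e^{\beta|\mathbf z|_\infty}.$$

Replace the $\mathbf H_b^*$ one at a time by independent centered Gaussian vectors $\mathbf G_b$ with the same covariances. The coordinates of $\mathbf G_b$ have variance at most $D^2$, and $\beta D\sqrt L\le1$. Hence $\mathbb E(|\mathbf G_b|_\infty^3e^{\beta|\mathbf G_b|_\infty})\le CD^3L^{3/2}$. If $\mathbf O$ is the sum of the other terms at step $b$, then (A1) yields
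$$|\mathbb Ef(\mathbf O+\mathbf H_b^*)-\mathbb Ef(\mathbf O+\mathbf G_b)|\le\frac CB\,\mathbb Ef(\mathbf O)\le\frac{Ce}B\,\mathbb Ef(\mathbf O+\mathbf H_b^*).$$
After $B$ steps, $\mathbb Ef(\mathbf V^*)\le C\,\mathbb Ef(\sum_b\mathbf G_b)$.

Finally, interpolate the covariance linearly from $\mathrm{var}(\mathbf V^*)$ to $\boldsymbol\Sigma$. Since $\sum_{i,j}|\partial_i\partial_jf|\le3\beta^2f$, the Gaussian expectation of $f$ has logarithmic derivative at most $2\beta^2B^{-1/5}\le C$ in absolute value along this path. □

Let $N$ count the coordinates of the row sum outside the intervals defining $R$, and put $r=\lfloor L/\log(2p)\rfloor$.

**Lemma A3.** $\mathbb E^*\{\binom Nr1_{R^\delta}\}\le Ce^{-r}$.

**Proof.** Form rectangles $Q$ from $R^\delta$ by choosing $r$ coordinates and replacing each chosen interval by $[a_j-\delta,a_j]$ or $[b_j,b_j+\delta]$. There are at most $(2p)^r\le e^L$ such rectangles, and $\binom Nr1_{R^\delta}\le\sum_Q1_Q$. Expanding the product below shows that
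$$e^r\sum_Q1_{Q^\delta}(\mathbf x)\le\prod_{j=1}^p\Big(1_{[a_j-2\delta,\,b_j+2\delta]}+e\,1_{[a_j-2\delta,\,a_j+\delta]}+e\,1_{[b_j-\delta,\,b_j+2\delta]}\Big)(x_j). \tag{A4}$$

Put $u=\delta/\sqrt\lambda\le c\{\log(2p)\}^{-1/2}$. For $c$ small and $Z$ standard normal,
$$e\,\mathbb P(y-3u\le Z\le y)\le\mathbb P(Z>y)+\frac1{2p}\qquad\text{for all }y\in\mathbb R. \tag{A5}$$
To see this, distinguish three cases.

- If $y<0$, the left side is at most $3eu\le1/2$.
- If $0\le y\le2\{\log(2p)\}^{1/2}$, it is at most $Cu(1+y)\mathbb P(Z>y)$, by Mills' inequality.
- For larger $y$, the normal density on $[y-3u,y]$ is at most $1/(2p)$.

Write $\mathbf G=\mathbf G'+\sqrt\lambda\,\mathbf G''$, where $\mathbf G''$ is standard normal and independent of $\mathbf G'$. Given $\mathbf G'$, the factors in (A4) evaluated at $\mathbf G$ are independent. By (A5) and its mirror image, each has conditional mean at most $1+1/p$. Therefore $\sum_Q\mathbb P(\mathbf G\in Q^\delta)\le e^{1-r}$, and Lemma A2 completes the proof. □

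Bonferroni's inequalities state that $|1(N=0)-\sum_{i<r}(-1)^i\binom Ni|\le\binom Nr$. Because $\Psi=1$ when $N=0$, multiplication by $\Psi^2$ gives, on every array,
$$\Big|1_R-\Psi^2\sum_{i<r}(-1)^i\binom Ni\Big|\le\Psi^2\binom Nr .$$
Since $r\le d$, (A2) applies to both functions involving $\Psi$. Consequently
$$|\mathbb P(\mathbf V\in R)-\mathbb P(\mathbf V^*\in R)|\le2\,\mathbb E^*\Big\{\Psi^2\binom Nr\Big\}+2e^{-L}.$$
As $\binom Nr\le e^L$, Lemma A1 bounds the expectation by $2\,\mathbb E^*\{\binom Nr1_{R^\delta}\}+4e^{-9L}$. Lemma A3 now proves part (ii). □

## Appendix B. Proof of Theorem 2

### Appendix B.1. Auxiliary Results

We use three published facts, applied to the vectors $(\mathbf x,-\mathbf x)$. Let $\mathbf G$ be centered Gaussian with variances between two positive constants. Each bound is uniform in the rectangle $R$.

**(F1)** $\mathbb P(\mathbf G\in R^\delta\setminus R)\le C\delta\{\log(2p)\}^{1/2}$, and likewise when $R$ is shrunk by $\delta$ ([3], Lemma A.1).

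**(F2)** If $\mathbf G'$ is centered Gaussian, then $|\mathbb P(\mathbf G'\in R)-\mathbb P(\mathbf G\in R)|\le C|\mathrm{var}(\mathbf G')-\mathrm{var}(\mathbf G)|_\infty^{1/2}\log(2p)$ ([4], Proposition 2.1).

**(F3)** If $\mathbf V^*$ is a sum of $B$ independent centered vectors with entries bounded by $MB^{-1/2}$, where $M\ge1$, and $\mathrm{var}(\mathbf V^*)=\mathrm{var}(\mathbf G)$, then $|\mathbb P(\mathbf V^*\in R)-\mathbb P(\mathbf G\in R)|\le C\{M^2\log^5(2pB)/B\}^{1/4}$ ([4], Theorem 2.1).

The next lemma is a weak form of the discretization argument in [23].

**Lemma A4.** *Suppose that each of $O_1,\dots,O_m$ takes at most $Q$ values, and that $\alpha\{\sigma(O_1,\dots,O_{i-1}),\sigma(O_i)\}\le a$ for all $i$. Then their joint law is within $mQa$ of the product of the marginals in total variation.*

**Proof.** For each value $v$, $\ \mathbb E|\mathbb P(O_i=v\mid O_1,\dots,O_{i-1})-\mathbb P(O_i=v)|\le2a$. Sum over $v$ and $i$, and divide by two. □

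**Lemma A5.** *Let $O_1,\dots,O_m$, with $m\le n$, be real variables bounded by $M$ whose mixing coefficients are at most $Ce^{-c\kappa}$. Then $|\sum_i(O_i-\mathbb EO_i)|\le C'M\ell\sqrt m$ except with probability $(pn)^{-20}$.*

**Proof.** Round the variables to multiples of $M/n$. This changes the centered sum by at most $2M$. Split the indices into residue classes modulo $g=\lceil C\ell\rceil$. By Lemma A4 and Hoeffding's inequality, a class of size $m_i$ contributes at most $CM(m_i\ell)^{1/2}$ except with probability $(pn)^{-21}$. Finally, $\sum_i\sqrt{m_i}\le\sqrt{gm}$. □

Under Assumption 1, truncation at $C\sqrt\ell$ and Lemma A5 give, for each $I\subset[n]$ and $j\in[p]$,
$$\mathbb P\Big(\Big|\sum_{t\in I}\xi_{t,j}\Big|>C\ell^{3/2}|I|^{1/2}\Big)\le2(pn)^{-20}. \tag{A6}$$
Davydov's covariance inequality, applied to two coordinates, gives
$$|\mathrm{cov}(\xi_{s,i},\xi_{t,j})|\le Ce^{-c|s-t|}. \tag{A7}$$

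### Appendix B.2. Blocking

Both bounds are trivial unless $k\ge C\ell^3$ for a large $C$, so assume this. Then $n$ is large and $\ell\le n^{1/60}$. By (A7), we may rescale the data by a constant so that $\max_j(\boldsymbol\Sigma_n)_{jj}\le1/2$.

Put $B=\lfloor n^{2/3}\rfloor$ and $g=\lceil Ck\ell\rceil$. Choose $B$ intervals in $[n]$, each of length $\lfloor n/B\rfloor-g$, separated by gaps of length $g$. At most $B(g+1)$ indices are left over. Let $\tilde{\mathbf H}_b$ be $n^{-1/2}$ times the sum over the $b$th interval.

Clip each coordinate of $\tilde{\mathbf H}_b$ at $\pm C\ell^{3/2}B^{-1/2}$, round it to a multiple of $(pn)^{-5}$, and center it. Call the result $\mathbf H_b$. Then $|\mathbf H_b|_\infty\le B^{-2/5}$. Since $\|\tilde H_{b,j}\|_4\le C$, (A6) implies $\|H_{b,j}-\tilde H_{b,j}\|_2\le C(pn)^{-5}$. Applying (A6) to the leftover indices, we obtain
$$\mathbb P\big(|\mathbf S_n-\mathbf V|_\infty>Ck^{1/2}\ell^2n^{-1/6}\big)\le C/n. \tag{A8}$$
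Summing (A7) over the pairs of indices that do not lie in a common interval gives
$$|\mathrm{var}(\mathbf V^*)-\boldsymbol\Sigma_n|_\infty\le Ck\ell n^{-1/3}\le B^{-1/5}.$$
Therefore (F2) and (F3) yield
$$\sup_R|\mathbb P(\mathbf V^*\in R)-\mathbb P(\mathbf G\in R)|\le C(\ell^2+k^{1/2}\ell^{3/2})n^{-1/6}. \tag{A9}$$

If $|J|\le k$, the vector $\mathbf H_{b,J}$ depends only on the coordinates in $J$ and takes at most $(pn)^{6k}$ values. Lemma A4 and Assumption 1(ii) therefore give (1), provided the constant in $g$ is large enough.

For part (i), apply Theorem 1(i) with $L=\ell$ and $\delta=\ell(10^7/k)^{1/2}$. For part (ii), apply Theorem 1(ii) with $\delta=c\ell^{-1/2}$ and $L=\delta(k/10^7)^{1/2}$. In both cases $L\ge\ell\ge\log(2pB)$ and $L/\delta\le n^{1/40}\le B^{1/25}$.

Combining the result with (A8), (A9) and (F1), we find that $\rho_n$ is at most $Ck^{1/2}\ell^{5/2}n^{-1/6}$ plus, respectively,
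$$C(\ell^3/k)^{1/2}\qquad\text{or}\qquad C\exp\{-c(k/\ell^3)^{1/2}\}.$$
In part (i), the first term is absorbed by the second because $k\ell\le n^{1/6}$. □

## Appendix C. Proof of Theorem 3

### Appendix C.1. From a Random Vector to a Time Series

Let $\mathbf W$ be centered with covariance $\boldsymbol\Sigma$. Let $\mathbf G_1,\dots,\mathbf G_n$ be i.i.d. $\mathcal N(\mathbf 0,\boldsymbol\Sigma)$ and independent of $\mathbf W$. Set
$$\boldsymbol\xi_t=n^{-1/2}\mathbf W+\mathbf G_t-\bar{\mathbf G},\qquad t\in[n],$$
and extend the series by independent copies of this stretch. The series is white noise, and $\mathbf S_n=\mathbf W$. Since $\bar{\mathbf G}$ is independent of the residuals $\mathbf G_t-\bar{\mathbf G}$, every $J$ satisfies
$$d_{\rm TV}\{(\boldsymbol\xi_{t,J})_{t\in[n]},(\mathbf G_{t,J})_{t\in[n]}\}\le d_{\rm TV}(\mathbf W_J,\mathbf G_{1,J}). \tag{A10}$$
It remains to construct $\mathbf W$.

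### Appendix C.2. Proof of Theorem 3(i)

We plant an abnormally large leaf in a Gaussian tree. We then cancel its effect on all $k$-dimensional marginals by a bounded perturbation.

For a small absolute constant $c_1$ and large $p$, put
$$k=\Big\lfloor c_1\Big(\frac{\log p}{\log\log p}\Big)^{1/3}\Big\rfloor,\quad q=\lfloor p^{1/(7k)}\rfloor,\quad s=\log q,\quad\zeta=\sqrt{2s},\quad h=\frac6k,\quad K=4k+1 .$$
Then $s\ge(\log p)/(8k)\ge k$ and
$$k\log s\le8c_1^3\,s/k. \tag{A11}$$

**Step 1: The Gaussian tree.** Let $v_i=1$ for $i<K$ and $v_K=k$. Consider a tree of depth $K$ in which each node at depth $i-1$ has $q_i=q^{v_i}$ children. It has $q^{5k}$ leaves.

Under a law $P$, attach independent variables $g_u\sim\mathcal N(0,v_i)$ to the nodes $u$ at each depth $i\ge1$. Write $\pi|i$ for the ancestor of a leaf $\pi$ at depth $i$, and define
$$W_\pi=\sum_{i=1}^K\sigma_i\,g_{\pi|i},\qquad\sigma_i=(1-h)^{i-1}.$$
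We have $\sigma_K\ge e^{-48}$. The variances of the $W_\pi$ are at most $5k$. Each leaf has its own last term, so the smallest eigenvalue of their covariance matrix is at least $e^{-96}k$.

Define $\mathbf z\in\mathbb R^K$ by $z_i=\zeta$ for $i<K$ and $z_K=\zeta(k+h/2)$, and let $x=\sum_i\sigma_iz_i$.

There are $q^{\bar v_j}$ nodes at depth $j$, where $\bar v_j=v_1+\dots+v_j$. For $y>0$, the Gaussian tail bound shows that some path has $\sum_{i\le j}g_{\pi|i}\ge\zeta\bar v_j+y$ with probability at most $e^{-\zeta y}$. If this happens for no $j$, summation by parts gives $\max_\pi W_\pi<\zeta\sum_i\sigma_iv_i+y$, because the $\sigma_i$ decrease from $1$. Taking $y=\sigma_K\zeta h/2$ and using symmetry,
$$P\Big(\max_\pi|W_\pi|\ge x\Big)\le2K\exp(-6e^{-48}s/k). \tag{A12}$$

**Step 2: Planted laws.** Let $\mathbf y\in\mathbb R^K$ satisfy $0\le y_i\le2\zeta v_i$. Let $f_i^{\mathbf y}$ be the density of the uniform law on $[y_i,y_i+1/\zeta]$ with respect to $\mathcal N(0,v_i)$. Then
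$$0\le f_i^{\mathbf y}\le\Lambda q_ie^{d_i},\qquad\text{where }\Lambda=Cs\ \text{ and }\ d_i=\frac{y_i^2}{2v_i}-v_is. \tag{A13}$$
Put $D_j=d_1+\dots+d_j$ and $D_0=0$. Define
$$U_{\mathbf y}=q^{-5k}\sum_\pi\prod_{i\le K}f_i^{\mathbf y}(g_{\pi|i}),\qquad U'_{\mathbf y}=q^{-5k}\sum_\pi\prod_{i<K}f_i^{\mathbf y}(g_{\pi|i}).$$
The law $U_{\mathbf z}P$ is obtained by choosing a path uniformly and redrawing its variables from the intervals $[z_i,z_i+1/\zeta]$. Under this law, $\max_\pi W_\pi\ge x$ almost surely.

Write $F\simeq F'$ if $\int(F-F')\varphi\,dP=0$ for every bounded function $\varphi$ of at most $k$ of the $W_\pi$. We shall find a function $\tilde F\simeq U_{\mathbf z}$ whose supremum norm is only $\exp(Ck\log s)$.

**Step 3: What $k$ leaves cannot see.** Group the first $4k$ depths into $2k$ pairs $(2b-1,2b)$. To *tilt* a pair means to replace its two entries $(\zeta,\zeta)$ in $\mathbf z$ by
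$$\big(\zeta+\zeta(1-h)h/2,\ \ \zeta-\zeta h/2\big).$$
Since $\sigma_{2b}=(1-h)\sigma_{2b-1}$, tilting does not change the planted law of the weighted pair sum $\sigma_{2b-1}g_{\pi|2b-1}+\sigma_{2b}g_{\pi|2b}$.

Fix a path $\pi$. Let $F_b$ and $F_b^\circ$ be the untilted and tilted product densities of its $b$th pair. Expand
$$\prod_{b=1}^{2k}F_b=\sum_{T\subset[2k]}\ \prod_{b\in T}(F_b-F_b^\circ)\prod_{b\notin T}F_b^\circ. \tag{A14}$$

Now fix any $k$ leaves. Given the variables off $\pi$, each of these leaves depends on the variables on $\pi$ only through one weighted partial sum, which stops at the last node it shares with $\pi$. These stopping points split at most $k$ pairs.

If $|T|>k$, some pair in $T$ is unsplit, so the $k$ leaves depend on it only through its weighted sum. Integrating that pair against $F_b-F_b^\circ$ gives zero. This remains true when (A14) is multiplied by a bounded function of $g_{\pi|K}$.

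Apply this observation to $U_{\mathbf z}-U'_{\mathbf z}$, whose last factor is $f_K^{\mathbf z}-1$. Discard the terms with $|T|>k$ and multiply out the others. We obtain
$$U_{\mathbf z}\simeq F:=U'_{\mathbf z}+\sum\pm(U_{\mathbf y}-U'_{\mathbf y}). \tag{A15}$$
The sum has at most $3^{2k}$ terms, and each $\mathbf y$ in it comes from $\mathbf z$ by tilting at least $k$ pairs.

An untilted pair has $d_{2b-1}=d_{2b}=0$. For a tilted pair, direct calculation gives
$$d_{2b-1}\le sh,\qquad d_{2b-1}+d_{2b}\le-sh^2/2 .$$
Also $d_K\le2sh$. Since $kh=6$, every $\mathbf y$ in (A15) satisfies
$$\max_{0\le j\le K}D_j\le sh,\qquad D_K\le-ksh^2/2+2sh=-sh. \tag{A16}$$

**Step 4: Conditional moments.** Put $d=kK$ and $m=\lceil7kds\rceil$. We claim that, whenever at most $d$ node variables are fixed at arbitrary values, the $L^m$ norm over the remaining variables satisfies
$$\|F\|_m\le A:=(Cms)^{2K}. \tag{A17}$$

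Consider a term $U_{\mathbf y}-U'_{\mathbf y}$. Write $f_i=f_i^{\mathbf y}$ for $i<K$ and $f_K=f_K^{\mathbf y}-1$. Then $|f_i|\le\Lambda q_ie^{d_i}$ and $\mathbb E|f_i|\le2$. The term is the value $O_0$ at the root of the recursion
$$O_K=1,\qquad O_{i-1}=q_i^{-1}\sum_{\text{children }u}f_i(g_u)\,O_i^{(u)} .$$
When no variable is fixed, $O_i$ is centered for $i<K$. Hence $\mathbb EO_{i-1}^2\le2\Lambda e^{d_i}\,\mathbb EO_i^2$, so that
$$\|O_j\|_2\le\omega_j:=(2\Lambda)^{K/2}e^{(D_K-D_j)/2}.$$

Let $A_i$ be the supremum of $\|O_i\|_m$ over all ways of fixing at most $d$ variables. At most $d$ summands in the recursion involve a fixed variable, and each has norm at most $\Lambda e^{d_i}A_i$. The other summands are independent and centered. For such variables $\chi_u$, Rosenthal's inequality [24] states that
$$\Big\|\sum_u\chi_u\Big\|_m\le Cm\Big\{\Big(\sum_u\mathbb E\chi_u^2\Big)^{1/2}+\Big(\sum_u\mathbb E|\chi_u|^m\Big)^{1/m}\Big\}.$$
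As $d\le m$ and $q_i^{1/m}\le e$, it follows that $A_{i-1}\le Cm(\omega_{i-1}+\Lambda e^{d_i}A_i)$. Iterating from $A_K=1$ and using (A16),
$$A_0\le\sum_{j=0}^K(Cm\Lambda)^{j+1}e^{D_j}\omega_j\le(Cms)^{2K}\max_je^{(D_j+D_K)/2}\le(Cms)^{2K}.$$

For $U'_{\mathbf z}$, the same recursion starts from $O_{K-1}=1$, with $d_i=0$ and $\mathbb EO_i=1$. Here $\mathbb EO_{i-1}^2\le1+\Lambda\,\mathbb EO_i^2$. Centering the summands gives $A_{i-1}\le1+Cm\{(2\Lambda)^{K/2}+\Lambda A_i\}$, which yields the same bound. Summing over (A15) and enlarging $C$ proves (A17).

**Step 5: Exact truncation.** Let $F^{\rm tail}=F\,1(|F|>eA)$. By (A17), for every set $J$ of at most $d$ nodes,
$$|\mathbb E(F^{\rm tail}\mid g_J)|\le Ae^{1-m}\quad\text{everywhere}.$$
The Hoeffding projection of $F^{\rm tail}$ onto interactions of order at most $d$ is
$$\Pi F^{\rm tail}=\sum_{|J|\le d}\ \sum_{J'\subset J}(-1)^{|J\setminus J'|}\,\mathbb E(F^{\rm tail}\mid g_{J'}).$$
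The tree has at most $2q^{5k}$ nodes, so this sum has at most $(5q^{5k})^d\le e^{m-1}$ terms. Thus $|\Pi F^{\rm tail}|\le A$.

Put $\tilde F=F-F^{\rm tail}+\Pi F^{\rm tail}$, so that $|\tilde F|\le4A$. Any $k$ leaves depend on at most $d$ node variables. Therefore $\tilde F\simeq F\simeq U_{\mathbf z}$.

Now define
$$Q=\Big(1+\frac{U_{\mathbf z}-\tilde F}{4A}\Big)P .$$
This measure dominates $U_{\mathbf z}P/(4A)$, so it is nonnegative. It is a probability law under which any $k$ of the $W_\pi$ have exactly their Gaussian distribution. Moreover,
$$Q\Big(\max_\pi W_\pi\ge x\Big)\ge\frac1{4A}. \tag{A18}$$

**Step 6: Amplification.** Concatenate $M=\lceil A^2\rceil$ independent leaf vectors, each with law $Q$. Since $m\le Cs^4$, we have $\log M\le Ck\log s$. By (A11), choosing $c_1$ small ensures that $Mq^{5k}\le p$ and
$$2KM\exp(-6e^{-48}s/k)\to0 .$$
Complete the vector to dimension $p$ with independent $\mathcal N(0,e^{-96}k)$ coordinates. Since $x\ge5e^{-48}k\zeta\ge2.5e^{-48}(k\log p)^{1/2}$, these coordinates are all smaller than $x$ in absolute value with probability tending to one.

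All $k$-dimensional marginals of the resulting vector are Gaussian. By (A18), its maximum reaches $x$ with probability at least $1-e^{-A/4}$. By (A12), the absolute maximum of its Gaussian counterpart reaches $x$ with probability tending to zero. Divide the vector by $\sqrt{5k}$, set $x_p=x/\sqrt{5k}$, and apply (A10). □

### Appendix C.3. Proof of Theorem 3(ii)

Let $P=\mathcal N(\mathbf 0,\mathbf I_p)$, and let $x$ be the $(1-\alpha)$-quantile of $|\mathbf G|_\infty$. Let $N$ count the coordinates exceeding $x$ in absolute value. Under $P$, the law of $N$ converges to the Poisson law with mean $-\log(1-\alpha)$.

Let $\mu_0$ and $\mu_1$ be the standard normal law conditioned on $[-x,x]$ and on its complement, respectively. Fix an integer $r\ge5$ with $r>\tau/(\varepsilon\gamma)$, and define the signed measure
$$\nu=\binom pr^{-1}\sum_{|T|=r}(\mu_0-\mu_1)^{\otimes T}\otimes\mu_0^{\otimes([p]\setminus T)}=\sum_{i=0}^r(-1)^i\binom riP(\,\cdot\mid N=i).$$
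There is $\eta=\eta(r,\alpha)\in(0,1)$ such that $\eta\binom ri\le P(N=i)$ for all $i\le r$ and all large $p$. Then $Q=P-\eta\nu$ is a probability law with $Q\le2P$, and $Q(N\ge1)=\alpha+\eta$.

The term of $\nu$ indexed by $T$ has zero marginal on $J$ unless $T\subset J$. Hence $Q$ and $P$ have the same four-dimensional marginals. For $|J|\le p^{1-\varepsilon}$ and large $n$, their marginals on $J$ differ in total variation by at most
$$2^r(|J|/p)^r\le2^rn^{-\varepsilon\gamma r}\le n^{-\tau}/3 .$$

Use Appendix C.1 with $\mathbf W\sim Q$. A past and a future share at most one of the independent stretches, so (A10) gives $\alpha_k(\kappa)\le n^{-\tau}$ for $\kappa<n$. For $\kappa\ge n$ the coefficient is zero. □

## Appendix D. Proof of Theorem 4

We first prove consistency of the critical value, using Assumption 3 with $k=2$ only. Put $\mathbf U_b=\sum_{t\in\mathcal I_b}\mathbf Z_t$ and $\tilde{\boldsymbol\Xi}=n^{-1}\sum_b\mathbf U_b\mathbf U_b^{\rm T}$. Define $\hat{\mathbf U}_b$ and $\hat{\boldsymbol\Xi}$ in the same way from $\hat{\mathbf Z}_t$.

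By (A7), $|\mathbb E\tilde{\boldsymbol\Xi}-\boldsymbol\Xi|_\infty\le C/S$. By (A6), with probability tending to one,
$$\max_b|\mathbf U_b|_\infty\le C\ell^{3/2}S^{1/2},\qquad\max_b|\hat{\mathbf U}_b-\mathbf U_b|_\infty\le CS\ell^{3/2}n^{-1/2}.$$
On this event, $|\hat{\boldsymbol\Xi}-\tilde{\boldsymbol\Xi}|_\infty\le C\ell^3(S/n)^{1/2}$.

For fixed $i$ and $j$, the products $U_{b,i}U_{b,j}$ are exponentially mixing in $b$. Truncating them at $CS\ell^3$ changes each mean by at most $CS^2(pn)^{-10}$. Lemma A5 and a union bound over $(i,j)$ now give
$$|\hat{\boldsymbol\Xi}-\boldsymbol\Xi|_\infty=O_p\{S^{-1}+\ell^4(S/n)^{1/2}\}=o_p(\ell^{-2}).$$

Let $x(a)$ be the $(1-a)$-quantile of $|\mathcal N(\mathbf 0,\boldsymbol\Xi)|_\infty$. Given the data, $\hat T_n$ is distributed as $|\mathcal N(\mathbf 0,\hat{\boldsymbol\Xi})|_\infty$. By (F2), for every small $\epsilon>0$,
$$\mathbb P\{x(\alpha+\epsilon)\le\widehat{\rm cv}_\alpha\le x(\alpha-\epsilon)\}\to1. \tag{A19}$$
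This holds under both hypotheses.

For part (i), the series $\{\mathbf Z_t\}$ satisfies Assumption 1. Theorem 2(i), applied with order $\min(k,\lfloor n^{1/20}\rfloor)$, and (A19) give the limiting size $\alpha$. Under the alternative, consider a coordinate with the largest mean difference. By (A7),
$$T_n\ge c\sqrt n\,|\boldsymbol\mu_X-\boldsymbol\mu_Y|_\infty-O_p(1),$$
whereas $x(\alpha-\epsilon)=O(\sqrt{\log p})$. The power therefore tends to one.

For part (ii), both examples satisfy Assumption 3 with $k=2$, so (A19) applies, and $T_n=\sqrt2\,|\mathbf S_n|_\infty$. In the first example, $\widehat{\rm cv}_\alpha<\sqrt2\,x_p\le T_n$ with probability tending to one. In the second, $\mathbb P\{T_n>x(\alpha)\}=\alpha+\eta$, and $Q\le2P$ implies
$$\mathbb P\{x(\alpha+\epsilon)\le T_n\le x(\alpha-\epsilon)\}\le4\epsilon .$$
Letting $\epsilon\downarrow0$ completes the proof. □

## References

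1. Yang, L. A blockwise bootstrap-based two-sample test for high-dimensional time series. *Entropy* **2024**, *26*, 226.
2. Cai, T.T.; Liu, W.; Xia, Y. Two-sample test of high dimensional means under dependence. *J. R. Stat. Soc. Ser. B* **2014**, *76*, 349–372.
3. Chernozhukov, V.; Chetverikov, D.; Kato, K. Central limit theorems and bootstrap in high dimensions. *Ann. Probab.* **2017**, *45*, 2309–2352.
4. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. Improved central limit theorem and bootstrap approximations in high dimensions. *Ann. Stat.* **2022**, *50*, 2562–2586.
5. Chernozhukov, V.; Chetverikov, D.; Kato, K.; Koike, Y. Sharp high-dimensional Gaussian approximations over rectangles without covariance restrictions. *arXiv* **2026**, arXiv:2611.21474.
6. Chernozhukov, V.; Chetverikov, D.; Kato, K. Inference on causal and structural parameters using many moment inequalities. *Rev. Econ. Stud.* **2019**, *86*, 1867–1900.
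7. Zhang, D.; Wu, W.B. Gaussian approximation for high dimensional time series. *Ann. Stat.* **2017**, *45*, 1895–1919.
8. Gaussian approximation for maxima under physical dependence. *arXiv* **2026**, arXiv:2612.26982.
9. Chang, J.; Chen, X.; Wu, M. Central limit theorems for high dimensional dependent data. *Bernoulli* **2024**, *30*, 712–742.
10. Peligrad, M. Some remarks on coupling of dependent random variables. *Stat. Probab. Lett.* **2002**, *60*, 201–209.
11. Dehling, H. A note on a theorem of Berkes and Philipp. *Z. Wahrsch. Verw. Gebiete* **1983**, *62*, 39–42.
12. Linial, N.; Nisan, N. Approximate inclusion–exclusion. *Combinatorica* **1990**, *10*, 349–365.
13. Bazzi, L.M.J. Polylogarithmic independence can fool DNF formulas. *SIAM J. Comput.* **2009**, *38*, 2220–2272.
14. Razborov, A. A simple proof of Bazzi's theorem. *ACM Trans. Comput. Theory* **2009**, *1*, 3.
15. Klivans, A.R.; O'Donnell, R.; Servedio, R.A. Learning geometric concepts via Gaussian surface area. In *Proceedings of the 49th IEEE Symposium on Foundations of Computer Science*, 2008; pp. 541–550.
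16. Gopalan, P.; O'Donnell, R.; Wu, Y.; Zuckerman, D. Fooling functions of halfspaces under product distributions. In *Proceedings of the 25th IEEE Conference on Computational Complexity*, 2010; pp. 223–234.
17. Derrida, B. A generalization of the random energy model which includes correlations between energies. *J. Phys. Lett.* **1985**, *46*, 401–407.
18. Fang, M.; Zeitouni, O. Slowdown for time inhomogeneous branching Brownian motion. *J. Stat. Phys.* **2012**, *149*, 1–9.
19. Bradley, R.C.; Pruss, A.R. A strictly stationary, N-tuplewise independent counterexample to the central limit theorem. *Stoch. Process. Appl.* **2009**, *119*, 3300–3318.
20. Bradley, R.C. Basic properties of strong mixing conditions. A survey and some open questions. *Probab. Surv.* **2005**, *2*, 107–144.
21. O'Donnell, R. *Analysis of Boolean Functions*; Cambridge University Press: Cambridge, UK, 2014.
22. High-dimensional moderate deviations and Gaussian bootstrap over rectangles. *arXiv* **2026**, arXiv:2612.11551.
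23. Bradley, R.C. Approximation theorems for strongly mixing random variables. *Mich. Math. J.* **1983**, *30*, 69–81.
24. Johnson, W.B.; Schechtman, G.; Zinn, J. Best constants in moment inequalities for linear combinations of independent and exchangeable random variables. *Ann. Probab.* **1985**, *13*, 234–253.
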